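# Maintaining Optimal Prefix Free Codes of Total Weight $U$ Takes Time $2^{(\lg U)^{1/2+o(1)}}$ under the OMv Conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barbay (2016) computes an optimal prefix free code with a number of partial sum queries nearly linear in the alternation $\alpha$ of the weights, and leaves open how to answer code queries while the weights change. We study insertions and deletions of positive integer weights of sum at most $U$, with $L=\lceil\lg U\rceil$. Under the Online Matrix-Vector (OMv) conjecture, no data structure with polynomial initialization time maintains the optimal cost, or the codeword lengths, in amortized time $O((\alpha+2^{\sqrt{L/3}})^{1-\varepsilon}L^{O(1)})$ per operation, for any $\varepsilon>0$. Both terms are nearly tight. Recomputing the code in Barbay's way takes time $\alpha L^{O(1)}$, and we give a deterministic data structure with worst case update time $2^{O(\sqrt{L\lg L})}$. For $n$ polynomially bounded weights this is $n^{o(1)}$, where the best published bound is $\tilde O(n^{3/4})$.

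**Keywords:** Alternation, Conditional Lower Bound, Dynamic Data Structure, Huffman, Knapsack, Optimal Prefix Free Codes.

## 1 Introduction

Consider $n\ge2$ messages with positive integer weights $w_1,\dots,w_n$. An *optimal prefix free code* gives them binary codewords of lengths $\ell_1,\dots,\ell_n$, none a prefix of another, which minimize the *cost* $\sum_i w_i\ell_i$. Codewords of given lengths exist if and only if $\sum_i2^{-\ell_i}\le1$ (Kraft's inequality), and equality holds for optimal codes.

We let the weights change. An *update* inserts or deletes one message of arbitrary weight. The query `cost` returns the optimal cost. The query `length`$(x)$ returns the length of the codeword of $x$ in an optimal code, which stays fixed between two updates.

We use two parameters.

- The total weight never exceeds a known bound $U$. We write $L=\lceil\lg U\rceil$, so that $\lg n\le L$, and work on a RAM with words of $\Theta(L)$ bits.
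- The *alternation* $\alpha$ [2] comes from van Leeuwen's algorithm [16]. That algorithm keeps the sorted leaves and a queue of internal nodes, and repeatedly removes the lighter of the two front nodes, breaking ties by a fixed rule. Nodes are removed by nondecreasing weight, and the $i$-th internal node is the parent of the nodes removed at steps $2i-1$ and $2i$. Then $\alpha$ is the number of maximal blocks of leaves in the order of removal.

### 1.1 Previous works

Huffman's algorithm [7] takes time $O(n\lg n)$, and van Leeuwen's takes linear time on sorted weights. Later results exploit either the instance or the previous solution.

- Belal and Elmasry [3] compute a code with $k$ distinct lengths in time $O(kn)$.
- Barbay [2] achieves $O(n(1+\lg\alpha))$. His algorithm `GDM` makes $O(\alpha(1+\lg\frac n\alpha))$ queries `rank`, `select` and `partialSum` (the sum of the $r$ smallest weights) to a deferred data structure [9]. He observes that dynamic deferred data structures [4] do not by themselves support code queries on changing weights, and leaves this open [2, Section 4.2].
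- Knuth [10] and Vitter [17] maintain an optimal tree when a weight changes by one unit, in time proportional to the depth of its leaf.
- Seddighin and Seddighin [15] support arbitrary updates in amortized time $\tilde O(n^{3/4})$ for polynomially bounded weights, or $\tilde O(\sqrt n)$ if there are no deletions. For weights of any size they obtain $\tilde O(n^{0.9985})$, with unit cost arithmetic.

| Reference | Time per operation | Note |
|---|---|---|
| [10, 17] | $O(L)$ | unit changes only |
| [15] | $n^{3/4}L^{O(1)}$ | amortized |
| [15] | $\tilde O(n^{0.9985})$ | amortized, any weights |
| Lemma 6, after [2] | $\alpha L^{O(1)}$ | recomputes at each query |
| Theorem 2 | $2^{O(\sqrt{L\lg L})}$ | worst case, deterministic |
| Theorem 1 | not $(\alpha+2^{\sqrt{L/3}})^{1-\varepsilon}L^{O(1)}$ | under OMv |

### 1.2 Contributions

A balanced tree supports updates and Barbay's three queries in logarithmic time, so his method can be rerun at every query. *How much can be gained by keeping information about the code from one query to the next?* We answer under a standard hypothesis.

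**OMv conjecture** [6]. An algorithm receives an $N\times N$ Boolean matrix $M$ and then $N$ Boolean vectors. It must output each Boolean product $Mv$ before seeing the next vector. For no $\varepsilon>0$ can it do so in total time $O(N^{3-\varepsilon})$ with error probability at most $1/3$.

**Theorem 1.** *Assume the OMv conjecture and fix $\varepsilon\in(0,1)$. No data structure with initialization time polynomial in $n$ and $L$ supports updates and `cost` queries in amortized time*
$$O\big((\alpha+2^{\sqrt{L/3}})^{1-\varepsilon}\,L^{O(1)}\big)$$
*per operation, where $\alpha$ bounds the alternation throughout the sequence of operations. The same holds with `length` in place of `cost`, and for randomized structures erring with probability $1/3$ per query.*

**Theorem 2.** *There are deterministic data structures supporting updates, `cost` and `length` within the following worst case times:*

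1. *$2^{O(\sqrt{L\lg L})}$ per update and $O(L)$ per query;*
2. *$O(L)$ per update and $\alpha L^{O(1)}$ per query.*

*Proof of both theorems.* Lemmas 8 to 10 construct instances whose optimal codes reveal a matrix-vector product, and Lemma 11 derives Theorem 1 from them. Lemmas 7 and 6 are the two parts of Theorem 2. ∎

Under OMv, then, the exponent of $\alpha$ cannot be improved, and the logarithm of the optimal time per operation, as a function of $L$, is $L^{1/2+o(1)}$. In particular, time polylogarithmic in the total weight is impossible.

Without any conjecture, Theorem 2 gives time $2^{O(\sqrt{\lg n\lg\lg n})}$ for polynomially bounded weights, and $n^{o(1)}$ whenever $L=o(\lg^2n/\lg\lg n)$. The hard instances also give an unconditional communication lower bound, linear in the alternation (Corollary 12).

Section 2 describes the new data structure. Section 3 proves the upper and lower bounds, and Section 4 discusses their origins and limits.

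## 2 Solution

### 2.1 General Intuition

Both bounds use a knapsack problem. An *item* of *level* $h\ge0$ has size $2^h$ and a positive profit. Its *density* is its profit divided by its size. For a set $S$ of items, we write:

- $\|S\|$ for its total size and $p(S)$ for its total profit;
- $S_{a,b}$ for its items with level in the *band* $[a,b)$, and $S_{<a}$ for $S_{0,a}$;
- $F(S,t)$ for the largest profit of a subset of size at most $t$, with $F(S,t)=-\infty$ for $t<0$.

Capacities are integers. Items are ordered by nonincreasing density, with a fixed rule for ties, and *prefix* refers to this order.

The following reduction is due to Larmore and Hirschberg [11], and appears in this form in [14].

**Lemma 1.** *Let $H=2L+1$. For each message $x$ and each $h\in[0,H)$, create an item of level $h$ and profit $w_x$, and call the resulting set $S$. The optimal cost is $H\sum_xw_x-F(S,2^H-n)$. If an optimal knapsack solution has $m_h$ items of level $h$, then giving the $i$-th heaviest message the length $H-|\{h:m_h\ge i\}|$ yields an optimal code.*

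*Proof.* In an optimal tree no node is heavier than its uncle, since swapping them would lower the cost. Weights therefore double every two steps towards the root, and all depths are at most $H$. Taking the $H-\ell_x$ smallest items of each message $x$ uses size $\sum_x(2^{H-\ell_x}-1)=2^H-n$ and earns $\sum_xw_x(H-\ell_x)$.

Conversely, suppose a solution has $e_x$ items of message $x$. They have size at least $2^{e_x}-1$, so $\sum_x2^{e_x}\le2^H$, and the lengths $H-e_x$ satisfy Kraft's inequality. Finally, an optimal solution may take the items of the heaviest messages at each level. ∎

**Example.** Take the weights $7,3,2,2$, for which three levels suffice. The capacity is $8-4=4$. The best solution takes the items of sizes $1$ and $2$ of the first message and the item of size $1$ of the second. Its profit is $17$. The cost is $3\cdot14-17=25$, with lengths $1,2,3,3$.

An optimal solution stays close to the greedy one, but at each level it may round up or down, and the choices multiply. A precomputed table can settle the choices of $g$ consecutive levels, at a price $2^{O(g)}$ per update. We show that only $L^{O(1)}$ choices remain between two table lookups. The total time is then $2^{O(g)}L^{O(1+L/g)}$.

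The lower bound forces a similar trade-off. It makes the solution branch once every $s$ levels, through a choice that depends on $s$ bits of the capacity.

We repeatedly use one fact about powers of two.

> **(∗)** A set of items of sizes at most $2^h$ and total size at least $2^h$ has a subset of size exactly $2^h$.

To see this, add the items by decreasing size. The running total cannot jump over $2^h$.

**Lemma 2.** *Let $u$ be a power of two which is at least every size in $S$. Then $F(S,y+u)-F(S,y)$ is nonincreasing in $y\ge0$.*

*Proof.* Add enough items of size $1$ and profit $0$ that optimal solutions can fill their capacity exactly. Let $y\le y'$, and let $Z$ and $Z'$ be such solutions for the capacities $y$ and $y'+u$. By (∗), $Z'\setminus Z$ has a subset of size $u$. Moving it from $Z'$ to $Z$ shows that
$$F(S,y+u)+F(S,y')\ge F(S,y)+F(S,y'+u).\qquad∎$$

### 2.2 Reduction to End Queries

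We first describe how an optimal solution moves relative to a prefix.

**Lemma 3.** *For every $S$ and $t\ge0$ there is an optimal solution $Z$ with the following property. Let $y_h=t-\|Z\setminus Z_{<h}\|$ be the capacity that it leaves to the levels below $h$. For every prefix $P$ and every level $h$:*

- *(a) if $y_{h+1}\ge\|P_{<h+1}\|$, then $Z$ contains all items of level $h$ of $P$, and $y_h>\|P_{<h}\|-2^h$;*
- *(b) if $y_{h+1}\le\|P_{<h+1}\|$, then $Z$ contains no item of level $h$ outside $P$, and $y_h<\|P_{<h}\|+2^h$.*

*Proof.* Choose the optimal solution whose indicator vector, in density order, is lexicographically largest. Represent its unused capacity by $t-\|Z\|$ dummy items of size $1$ and profit $0$. Let
$$o_h=\|(P\setminus Z)_{<h}\|,\qquad i_h=\|(Z\setminus P)_{<h}\|+t-\|Z\|.$$
Both are nondecreasing in $h$, and $y_h-\|P_{<h}\|=i_h-o_h$.

Suppose that $i_{h+1}$ and $o_{h+1}$ are both at least $2^h$. By (∗), we can exchange chosen items outside $P$ (possibly dummies) of total size $2^h$ for omitted items of $P$ of the same total size. The profit does not decrease and the indicator vector increases, a contradiction. Hence $\min(i_{h+1},o_{h+1})<2^h$.

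In case (a) this gives $o_{h+1}<2^h$, and in case (b) it gives $i_{h+1}<2^h$. Each inequality implies both conclusions of its case. ∎

**Definition.** An *end query* on a set $T$ and a band $[a,b)$ asks for $F(T_{a,b},z)$, where $z<2^{b+1}$ or $z>\|T_{a,b}\|-2^{b+1}$.

The next lemma reduces a query on a union of consecutive parts to few end queries on the parts.

**Lemma 4.** *Let the items of $S$ have levels in $[l,h)\subseteq[0,H)$. Cut $S$ into consecutive, possibly empty, parts $S^1,\dots,S^k$, and let $P^j=S^1\cup\dots\cup S^j$. Suppose that $|t-\|P^j\||<2^h$ for some $j\in[0..k]$, and that the size and profit of each part at each level are known. Then $F(S,t)$ can be computed with $O(kH^2)$ end queries on the parts, all in sub-bands of $[l,h)$, and $(kH)^{O(1)}$ further operations.*

*Proof.* Write $X_a^j=\|P^j_{<a}\|$. A *state* is a pair $(a,y)$ with $l\le a\le h$, with $y\equiv t\pmod{2^a}$, and with $|y-X_a^j|<2^a$ for some $j$. There are at most $2(k+1)$ states per level, and $(h,t)$ is one of them. We compute $V(a,y)=F(S_{<a},y)$ for all states, by increasing $a$.

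If $y<0$ the value is $-\infty$, and if $y\ge X_a^k$ it is $p(S_{<a})$. This covers $a=l$. Otherwise, choose $j$ with $X_a^{j-1}\le y<X_a^j$.

For $c\in[l,a)$, consider the integers congruent to $t$ modulo $2^c$. Let $Y_c$ consist of the largest one that is at most $X_c^{j-1}$ and the smallest one that is at least $X_c^j$. Each $y'\in Y_c$ gives a state $(c,y')$, and satisfies
$$X_c^{j-1}-2^c<y'<X_c^j+2^c.\tag{1}$$
We claim that
$$V(a,y)=\max_{c\in[l,a),\ y'\in Y_c}\Big(V(c,y')+p(P^{j-1}_{c,a})+F(S^j_{c,a},z)\Big),\qquad z=y-y'-\|P^{j-1}_{c,a}\|.\tag{2}$$

Every finite term of (2) is the profit of a feasible solution.

Conversely, apply Lemma 3 to $S_{<a}$ and the capacity $y$, so that $y_a=y$. Let $c\in[l,a)$ be the largest level for which $y_c$ is not in the open interval $(X_c^{j-1},X_c^j)$. It exists because this interval is empty for $c=l$. For every $i\in[c,a)$ we have
$$X_{i+1}^{j-1}\le y_{i+1}\le X_{i+1}^j.$$
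By Lemma 3, within the band $[c,a)$ the solution $Z$ contains all of $P^{j-1}$ and nothing outside $P^j$. The same lemma shows that $y_c$ satisfies (1). As $y_c\equiv t\pmod{2^c}$, we get $y_c\in Y_c$. The corresponding term of (2) is at least $p(Z)$, which proves the claim.

It remains to check that (2) makes only end queries. Since $(a,y)$ is a state, $y$ is at distance less than $2^a$ from $X_a^{j-1}$ or from $X_a^j$. By (1), in the first case
$$z=(y-X_a^{j-1})+(X_c^{j-1}-y')<2^{a+1},$$
and in the second case
$$\|S^j_{c,a}\|-z=(X_a^j-y)+(y'-X_c^j)<2^{a+1}.$$
There are $O(kH)$ states, each with at most $2H$ terms. ∎

### 2.3 The Data Structure

Store the $nH$ items of Lemma 1, in density order, at the leaves of an AVL tree. Its height is $O(L)$. Let $S^v$ be the set of items below the node $v$. For every band, $v$ stores the size and the profit of its items in that band, and a table for end queries which we now define.

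Fix an integer $g\ge1$. For a node $v$ and a band $[l,h)$, let
$$m=\max(l,h-g),\quad u=2^m,\quad T^+=S^v_{m,h},\quad T^-=S^v_{l,m},\quad X=\|T^+\|+\|T^-\|.$$
All sizes in $T^+$ are multiples of $u$. So, for $0\le t<X$,
$$F(S^v_{l,h},t)=\max_{0\le iu\le\min(t,\|T^+\|)}\big(F(T^+,iu)+F(T^-,t-iu)\big).\tag{3}$$
Let $i(t)$ be the largest integer $i$ attaining this maximum.

**Lemma 5.** *The function $i(t)$ is nondecreasing. If $t<2^{h+1}$ then $i(t)<2^{g+1}$. If $t>X-2^{h+1}$ then $\|T^+\|/u-2^{g+1}\le i(t)\le\|T^+\|/u$.*

*Proof.* Suppose that $t<t'$ and $i=i(t)>i'=i(t')$. Both indices are admissible in (3) for both capacities. The optimality of $i$ at $t$, followed by Lemma 2, gives
$$\begin{aligned}F(T^+,iu)-F(T^+,i'u)&\ge F(T^-,t-i'u)-F(T^-,t-iu)\\&\ge F(T^-,t'-i'u)-F(T^-,t'-iu).\end{aligned}$$
So $i$ is also optimal at $t'$, contradicting the choice of $i'$.

The second claim follows from $iu\le t$ and $2^{g+1}u\ge2^{h+1}$. For the third, suppose $i\le\|T^+\|/u-2^{g+1}-1$. Then $t-(i+1)u>\|T^-\|$, so $i+1$ is admissible and at least as good as $i$. ∎

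In each of the two ranges of end queries, $i(t)$ is thus a monotone step function with $O(2^g)$ possible values, known in advance. The *table* stores its breakpoints and the values $F(T^+,iu)$.

Two mutually recursive procedures evaluate $F(S^v_{l,h},t)$. Both answer directly when $t<0$, when $t\ge\|S^v_{l,h}\|$, or when $v$ is a leaf.

**End query.** Find $i=i(t)$ in the table. Return the stored value $F(T^+,iu)$ plus $F(T^-,t-iu)$, which is computed by a general query at $v$ in the band $[l,m)$.

**General query.** Descend from $v$ to the leaf at which the running size of the items of $S^v_{l,h}$ first exceeds $t$. This leaf and the subtrees hanging off the path cut $S^v$ into $O(L)$ consecutive parts. Each part is the set of a proper descendant of $v$. The prefix of $S^v_{l,h}$ that ends just before the leaf has size in $(t-2^h,t]$, so Lemma 4 applies. It returns the answer, using end queries at those descendants.

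Along with each value, tables and procedures carry the number of items of each level in a solution attaining it. This multiplies the time by $O(H)$.

**Update.** Insert or delete the $H$ items of the message, one at a time. After each of them, recompute from the bottom up the data of the $O(L)$ nodes whose sets changed.

To build a table at $v$, locate each breakpoint by binary search on $t$. Each step of the search evaluates the $O(2^g)$ relevant terms of (3) by general queries at $v$. These queries read tables only at proper descendants of $v$, which are already up to date.

## 3 Analysis

We first bound the time of recomputation in terms of the alternation. We then analyze the data structure of Section 2, and finally prove the lower bounds.

### 3.1 Alternation

The next lemma is Barbay's method [2], with the queue kept implicit as in Moffat and Turpin's run-length algorithm [12]. We include a proof because we need the time to be sublinear in $n$.

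**Lemma 6.** *The optimal cost and the length of any codeword can be found with $\alpha L^{O(1)}$ operations and queries `rank`, `select` and `partialSum`. Hence a balanced tree of the weights, with subtree counts and sums, supports updates in time $O(L)$ and code queries in time $\alpha L^{O(1)}$.*

*Proof.* Run van Leeuwen's algorithm, storing the queue as a list of batches of two kinds.

- A *single* is one node of known weight.
- A *range* is an interval of ranks cut into groups of $2^e$ consecutive weights, each group being the leaves below one node. The weight of such a node is a difference of two partial sums.

A *step* uses binary search to remove all the nodes that the algorithm would take consecutively from the leaves, or from the first batch. If the queue is empty, the step removes only one leaf. The first removed node is paired with the pending unpaired node, if there is one, to form a single. The following nodes are paired into at most one new range, and the last one may be left pending.

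There are at most $3\alpha$ steps on the leaves. At most $\alpha$ steps stop inside a range, because a leaf is removed next. Every other step on a range exhausts it, and replaces it with at most one range whose groups are twice as large. So there are $O(\alpha\lg n)$ steps on leaves and ranges.

Each of these steps provides a child to at most two singles. Every other single has two singles as children, and such singles are fewer than those with no single as a child. The total number of steps is therefore $O(\alpha\lg n)$.

The cost is the sum of the weights of the internal nodes, accumulated batch by batch. The steps also record the order of removal in run-length form. The parent of the $i$-th removed node is the $\lceil i/2\rceil$-th internal node, so the depth of a leaf is found by climbing at most $H$ times. ∎

### 3.2 Upper Bound

**Lemma 7.** *The data structure of Section 2.3 supports updates in worst case time $2^{O(\sqrt{L\lg L})}$ and queries in time $O(L)$.*

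*Proof.* Let $Q(d)$ be the time of a general query in a band of at most $d$ levels, with $Q(d)=O(1)$ for $d\le0$. By Lemma 4 such a query makes $L^{O(1)}$ end queries. Each of them makes one general query in a band that is empty or has at most $d-g$ levels. Hence
$$Q(d)\le L^{O(1)}\,(1+Q(d-g)),\qquad\text{so}\qquad Q(H)=L^{O(1+L/g)}.$$

A table has $O(2^g)$ breakpoints. Each takes $O(H)$ search steps of $O(2^g)$ general queries. An update rebuilds $L^{O(1)}$ tables, so it takes time $4^gL^{O(1+L/g)}$. Choose $g=\lceil\sqrt{L\lg L}\rceil$.

After each update, one general query at the root gives the optimal cost and the counts $m_h$ of Lemma 1. A second balanced tree gives the rank of a message, from which its length follows in time $O(L)$. ∎

### 3.3 Lower Bound

Fix $B=2^s\ge4$, $b=2^r\ge2$ and an integer $R\ge1$. We are given $b$ *columns* of integers $c_j(k)\in[0..R]$, for $j\in[1..b]$ and $k\in[0..B]$, with $c_j(0)=c_j(B)=0$.

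We build a knapsack instance in which, for each of $B-2$ capacities, $b$ solutions tie exactly except for the terms $c_j(k)$. For $d\in[0..r]$ and $k\in[1..B-2]$, let
$$u_d=B^{d+1},\qquad K_d=4RB(2B+1)^d,\qquad t_d(k)=k(1+B+\dots+B^d).$$
In base $B$, the capacity $t_d(k)$ repeats the digit $k$. Note that $t_d(k)/u_d\in[\frac1B,1-\frac1B]$.

**Gadgets of depth 0.** Column $j$ gives $B$ items of size $1$. The $k$-th has profit
$$3R(B+1-k)+c_j(k)-c_j(k-1).$$
These profits are strictly decreasing and lie in $[1,K_0]$. Their sum $\Pi_0$ does not depend on the column.

**Gadgets of depth $d+1$.** Take two gadgets $G_0$ and $G_1$ of depth $d$, each of total size $u=u_d$ and total profit $\Pi=\Pi_d$. Let $K=K_d$ and $\Lambda=2BK$. Raise the density of every item of $G_0$ by $\Lambda$, and leave $G_1$ unchanged. Add $B-2$ *selectors* of size $u$, with profits
$$p_k=\Pi+\Lambda\,(u-t_d(k)),\qquad k\in[1..B-2].$$
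The result has total size $u_{d+1}$, and its total profit $\Pi_{d+1}$ does not depend on the columns.

A *group* is either the set of items of one column or the set of selectors added in one such combination. All items of a group have the same size.

**Lemma 8.** *Every gadget $G$ of depth $d$ has the following properties.*

1. *The densities of its groups lie in pairwise disjoint subintervals of $[1,K_d]$, which do not depend on the columns.*
2. *$F(G,t)-F(G,t-1)\in[1,K_d]$ for $t\in[1..u_d]$. In particular, optimal solutions fill such capacities exactly.*
3. *$F(G,t_d(k))=C_d(k)+\max_jc_j(k)$, where $j$ ranges over the columns of $G$ and $C_d(k)$ does not depend on the columns.*
4. *Let $d\ge1$, and suppose that $\max_jc_j(k)$ is larger over $G_0$ than over $G_1$. Then every optimal solution for the capacity $t_d(k)$ contains the $k$-th selector of the last combination. If it is smaller over $G_0$ than over $G_1$, none does.*

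*Proof.* At depth $0$ an optimal solution takes the first $t$ items, and their profits telescope. We pass from depth $d$ to depth $d+1$.

*Property 1.* The average density $\Pi/u$ is in $[1,K]$, and $\Lambda(1-t_d(k)/u)\in[2K,\Lambda-2K]$. So the new selectors have densities in $[2K+1,\Lambda-K]$. This interval lies strictly between the interval $[1,K]$ of $G_1$ and the interval $[\Lambda+1,\Lambda+K]$ of the raised $G_0$. Moreover $\Lambda+K=K_{d+1}$.

*Property 2.* Let $F_0$ and $F_1$ be the optimal profit functions of $G_0$ and $G_1$ before raising. By Property 2 at depth $d$, the raised $G_0$ has optimal profit $\Lambda x+F_0(x)$ for $x\le u$. Its increments exceed all those of $F_1$, so it is filled first. Without the new selectors, the optimal profit is therefore
$$J(x)=\begin{cases}\Lambda x+F_0(x)&\text{if }0\le x\le u,\\ \Lambda u+\Pi+F_1(x-u)&\text{if }u\le x\le2u,\end{cases}$$
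and it is constant beyond $2u$.

The $p_k$ are strictly decreasing and satisfy
$$J(2u)-J(u)=\Pi<p_k<\Pi+\Lambda u=J(u).$$
Write $\sigma_k=p_1+\dots+p_k$, and consider the capacity $ku+f$ with $k\in[0..B-1]$ and $f\in[0..u]$. By the left inequality, taking at most $k-2$ selectors is strictly worse than taking $k-1$. Taking $k+1$ is possible only if $f=u$, and by the right inequality it is strictly worse than taking $k$. Hence
$$F(G,ku+f)=\max\{\sigma_k+J(f),\ \sigma_{k-1}+J(u+f)\},\tag{4}$$
where the first term is omitted for $k=B-1$ and the second for $k=0$. As functions of $f$, both terms have increments in $[1,\Lambda+K]$, and so does their maximum.

*Properties 3 and 4.* We have $t_{d+1}(k)=ku+f$ with $f=t_d(k)$. By the choice of $p_k$, the two terms of (4) equal
$$\sigma_k+\Lambda f+F_0(f)\qquad\text{and}\qquad\sigma_k+\Lambda f+F_1(f).$$
This gives Property 3 with $C_{d+1}(k)=\sigma_k+\Lambda t_d(k)+C_d(k)$. The first term takes exactly the selectors $1,\dots,k$ and the second exactly $1,\dots,k-1$, which gives Property 4. ∎

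**From items to weights.** Let $G$ be the gadget of depth $r$ on all $b$ columns. Reset the notation to
$$u=u_r,\qquad K=K_r,\qquad A=8Ku,\qquad D=(r+1)s+1,$$
so that $2^D=2u$. For $k\in[1..B-2]$ and $t=t_r(k)$, the instance $W_k$ consists of:

- a message of weight $A2^h+p$ for each item of $G$ with size $2^h$ and profit $p$;
- a *padding* message of weight $\frac34A2^h$ for each power $2^h$ in the binary expansion of $u-t$.

In both cases we call $h$ the level of the message. The instance has $\Theta(bB)$ messages and total weight at most $2Au$, so we may take
$$L=3rs+O(r+s+\lg R).\tag{5}$$
Only the padding depends on $k$.

**Lemma 9.** *The optimal codes of $W_k$ correspond to the optimal solutions $Z$ of $G$ for the capacity $t$. A message of level $h$ has length $D-h-1$ if its item is in $Z$, and $D-h$ otherwise. The optimal cost is $C'(k)-\max_jc_j(k)$, where $C'(k)$ does not depend on the columns.*

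*Proof.* Write the lengths as $D-e_x$, where the integers $e_x$ may be negative. An optimal code satisfies $\sum_x2^{e_x}=2u$ and maximizes $\sum_xw_xe_x$. Under that constraint, it equivalently maximizes $\sum_x\varphi_x(e_x)$, where
$$\varphi_x(e)=w_xe-A2^e.$$
The increment $\varphi_x(e+1)-\varphi_x(e)=w_x-A2^e$ decreases with $e$.

Let $x$ have level $h=h_x$.

- If $x$ is padding, its increments at $h-1$ and $h$ are $A2^h/4$ and $-A2^h/4$. Call $e_x$ *regular* if $e_x=h$.
- If $x$ comes from an item of profit $p\le Ku=A/8$, its increments at $h-1$, $h$ and $h+1$ are $A2^{h-1}+p$, $p$ and $p-A2^h$. Call $e_x$ *regular* if $e_x\in\{h,h+1\}$.

In both cases an irregular value gives $\varphi_x(e_x)\le\varphi_x(h_x)-A/4$. Regular values gain at most $p(G)\le A/8$ in total. So a code with an irregular value scores less than $\sum_x\varphi_x(h_x)$.

A regular assignment is described by the set $Z$ of items with $e_x=h_x+1$. It scores $\sum_x\varphi_x(h_x)+p(Z)$. It satisfies the constraint if and only if $u+\|Z\|+(u-t)=2u$, that is, $\|Z\|=t$. By Property 2 of Lemma 8, the best such sets are exactly the optimal knapsack solutions.

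The resulting cost is $\sum_xw_x(D-h_x)-At-F(G,t)$. The sum does not depend on the columns, because the items of a column all have level $0$ and a fixed total profit. Property 3 concludes the proof. ∎

**Lemma 10.** *The alternation of $W_k$ is at most $6b+D$. This remains true while padding messages or column messages are being replaced, one update at a time.*

*Proof.* Every weight has a unique form $2^e\mu$ with $\mu\in[A,2A)$. For an item, $e$ is its level and $\mu$ is $A$ plus its density. For padding, $\mu=3A/2$, which exceeds $A+K$.

Let $I$ be the smallest closed interval containing the weights of one group. By Property 1 of Lemma 8, no leaf has its weight in $2^{-i}I$ for any $i\ge1$.

Suppose that three internal nodes have weights in $I$. We may take them consecutive. Their six children, in order of removal, have weights $z_1\le\dots\le z_6$. Then $z_2\ge\frac12\min I$ and $z_5\le\frac12\max I$. So four nodes have weights in $\frac12I$, and all four are internal. Repeating the argument gives internal nodes in every $2^{-i}I$, which is impossible.

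The leaves of a group thus meet at most three blocks. There are $2b-1$ groups and at most $D$ padding messages. The argument uses only the density intervals, so it also applies between updates. ∎

**Lemma 11.** *The data structure excluded by Theorem 1 would refute the OMv conjecture.*

*Proof.* First let $M$ be a Boolean matrix with $B-2$ rows and $b/2$ columns, and let $v$ be a Boolean vector. Take $R=4$ and $c_j(B-1)=0$. For $k\in[1..B-2]$, set
$$c_j(k)=\begin{cases}2M_{kj}+2v_j&\text{if }j\le b/2,\\3&\text{if }j>b/2.\end{cases}$$
The first $b/2$ columns form the gadget $G_0$ of the last combination. Their maximum at $k$ is $4$ if $(Mv)_k=1$, and at most $2$ otherwise.

By Lemma 9, one `cost` query on $W_k$ reveals $(Mv)_k$. The constants $C'(k)$ are computed beforehand from the recurrences above. One `length` query also reveals it. Indeed, by Property 4 of Lemma 8, in every optimal code the $k$-th selector of the last combination has length $s$ if $(Mv)_k=1$, and $s+1$ otherwise.

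Changing $v_j$ changes only the items $1$ and $B-1$ of column $j$. Changing $k$ changes only the padding. So for $b\le B$, a new vector is loaded and multiplied by $M$ in $O(b+BD)=O(BD)$ operations.

Now consider an OMv instance of dimension $N$. Let $r=s=\lfloor\delta\lg N\rfloor$ for a small constant $\delta>0$. Cut the matrix into $O(N^2/(bB))$ tiles of the shape above, padded with zeros, and keep one data structure per tile. For $\delta$ small enough, all initializations together take time $O(N^{2.5})$. If an operation takes amortized time $\tau$, then the $N$ products are computed online in time
$$O\Big(N\cdot\frac{N^2}{bB}\cdot BD\cdot\tau\Big)=O(N^3D\tau/b).\tag{6}$$

By Lemma 10, $\alpha=O(b)$. By (5), $\sqrt{L/3}=s+O(1)$, so $2^{\sqrt{L/3}}=O(b)$. The excluded time bound thus gives $\tau\le b^{1-\varepsilon}\lg^{O(1)}N$, and (6) becomes $N^{3-\varepsilon\delta}\lg^{O(1)}N$.

Words of $L=O(\lg^2N)$ bits are simulated on a standard RAM with polylogarithmic overhead. The operations do not depend on earlier answers, so a majority vote over $O(\lg N)$ independent copies makes all answers correct with probability at least $2/3$. ∎

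The bound in $\alpha$ persists on instances of smaller alternation. Fix $\gamma\in(0,\frac12]$ and take $r=\lceil\gamma s/(1-\gamma)\rceil$. Then $\alpha=O(b)=O(n^\gamma)$ and $b=N^{\Omega(1)}$. Under OMv, (6) excludes time $O(\alpha^{1-\varepsilon}L^{O(1)})$ even when $\alpha=O(n^\gamma)$ is promised.

The same instances give a bound that needs no conjecture.

**Corollary 12.** *Suppose the weights are split between two players. They can compute the optimal cost deterministically with $\alpha L^{O(1)}$ bits of communication. For all powers of two $b\ge2$ and $B\ge4$, every bounded error protocol needs $\Omega(b)$ bits on some instances with $n=\Theta(bB)$, $L=O(\lg b\lg B)$ and alternation at most $6b+O(\lg b\lg B)$.*

*Proof.* For the upper bound, simulate Lemma 6. Each query is answered with $L^{O(1)}$ bits, by binary search on the values and by exchanging counts and sums.

For the lower bound, let the players hold $x,y\in\{0,1\}^b$. Take $R=2$, $c_j(1)=c_j(B-1)=x_j$, and $c_j(k)=x_j+y_j$ for $k\in[2..B-2]$. The items $1$ and $B$ of each column depend only on $x$, and no other message depends on $x$.

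By Lemma 9, the cost of $W_2$ reveals whether $x_j=y_j=1$ for some $j$. This is set disjointness, which requires $\Omega(b)$ bits with bounded error [8]. The parameters come from (5) and Lemma 10. ∎

When $b\ge\lg^2(bB)$ the alternation is $O(b)$, so this lower bound is linear in the alternation. For $B=4$, it shows that computing the cost in $p$ passes over a stream of $n$ weights of $O(\lg n)$ bits needs $\Omega(n/p)$ bits of memory.

## 4 Discussion

### 4.1 Relation to previous work

The closest work is that of Seddighin and Seddighin [15]. They also use the reduction of Larmore and Hirschberg. They build a static oracle for the knapsack function, correct its answers for recent updates, and rebuild it periodically. Our structure has no global rebuilding. Lemma 4 lets it assemble an answer from end queries on a few subtrees, and Lemma 5 shows that those queries need only small tables.

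Lemma 2 extends the "layered convexity" of [14] to capacities in different residue classes. Keeping breakpoints at the nodes of a balanced tree follows Overmars and van Leeuwen [13]. The dynamic program over boundary states resembles the distance structures of Fakcharoenphol and Rao [5].

Hiding a matrix in small perturbations of tied solutions is an idea used by Abboud and Dahlgaard [1] for planar shortest paths. Here the ties come from the selectors, and a row is addressed by repeating one digit of the capacity. That repetition is why $L$ is quadratic in $\lg b$ for $b=B$.

### 4.2 Scope of the results

Theorem 1 shows that, under OMv, no bound of the form $\alpha^{c}L^{O(1)}$ with $c<1$ is possible. Its instances have $\alpha=O(\sqrt n)$. It does not say that recomputation is optimal on every instance, and when $\alpha$ is close to $n$ the structures of [15] are faster.

The instances that are hard for a given $L$ have only $2^{\Theta(\sqrt L)}$ messages. The theorem therefore excludes time polylogarithmic in $U$. It does not exclude time polylogarithmic in $n$ for a structure that is promised $U\le n^{O(1)}$ and may spend polynomial time on initialization.

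The data structure of Section 2 has large constants in its exponent, and we make no claim about its practical speed. For $L$ much larger than $\lg^2n$, the bounds of [15] are better.

### 4.3 Perspectives

A factor $\sqrt{\lg L}$ separates the exponents of our two bounds in $L$. It comes from Lemma 4, which branches in $L^{O(1)}$ ways between two table lookups, while the hard instances branch in two ways per digit. Reducing this to a constant number of branches per $g$ levels would give the tight bound $2^{\Theta(\sqrt L)}$ under OMv.

It is also open whether the promise $U\le n^{O(1)}$ allows time polylogarithmic in $n$, and whether similar bounds hold for dynamic order constrained codes.
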